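# Sampling Without an Accurate Score: Semi-Implicit Functional Gradient Flow at the Critical Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional gradient flow samplers move particles along a score learned from the particles themselves. Their guarantees assume that this score is accurate, and the available bounds secure accuracy only with exponentially many particles. We show that the semi-implicit functional gradient flow (SIFG) of Zhang, Cheng and Zhang does not need an accurate score. Let $\sigma$ be its noise level and $h$ its step size. Suppose that the output layer of the score network is fitted by least squares, with $\nabla\log\pi$ among the features, or that the network is trained to zero loss. At $h=2\sigma^2$ the update is a measure-preserving reflection. For every smooth target $\pi$ and every fixed number $n$ of particles, the time-averaged joint law then converges to $\pi^{\otimes n}$ in total variation as the run lengthens and $\sigma$ decreases. One hidden neuron suffices, and every other ratio $h/\sigma^2$ fails already for a Gaussian target. Under an isoperimetric inequality, $n$ random features give a polynomial rate that matches the bound for averaged Langevin Monte Carlo on $\pi^{\otimes n}$. A parallel particle-wise accept/reject step makes the method exact at fixed $\sigma$.

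## 1 Introduction

Sampling from a density known up to a constant is a basic task of Bayesian computation. Markov chain Monte Carlo (MCMC) is consistent with a single chain. Particle-based variational inference (ParVI), beginning with Stein variational gradient descent (SVGD; Liu and Wang, 2016), instead transports an interacting ensemble along an approximate gradient flow of the Kullback–Leibler (KL) divergence. Its finite-particle guarantees contain an error that vanishes only as the ensemble grows (Shi and Mackey, 2023; Das and Nagaraj, 2023; Banerjee et al., 2024).

Functional gradient methods learn the velocity field with a network. In SIFG (Zhang et al., 2024), each particle receives Gaussian noise, and the score of the perturbed particles is fitted by denoising score matching (DSM). Extending Huix et al. (2024), Zhang et al. prove that a noise-averaged, infinite-particle iteration approaches stationarity. They assume an accurate score, bounded moments along the trajectory and a velocity of linear growth. Their best bound for attaining score error $\varepsilon$ calls for about $\sigma^{-d}/\varepsilon$ independent samples.

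This leaves open whether the stochastic, interacting algorithm samples from its target. Stationarity does not imply that it does. The algorithm also uses the same noise to train the network and to move the particles, so that overfitting feeds directly into the dynamics.

In this work, we show that this feedback can make the algorithm correct. The part of the noise that the network fits acts as a diffusion, and at $h=2\sigma^2$ it has exactly the strength that the target requires. For least-squares output layers and for interpolating networks, we prove four results.

1. **Consistency.** With any fixed $n$ and as little as one hidden neuron, SIFG produces $n$ asymptotically independent samples from any target with Lipschitz score (Theorem 4.5).
2. **Necessity.** No other ratio $h/\sigma^2$ has this property (Theorem 4.6).
3. **Exactness.** An accept/reject step, applied to all particles in parallel, removes the bias at fixed $\sigma$ (Theorem 4.7).
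4. **Polynomial complexity.** Under isoperimetry, the joint total variation error is at most $\varepsilon$ after $\mathcal O(\kappa^2n^2D_0^2/\varepsilon^4)$ iterations with $n$ random features. Here $\kappa$ is a condition number, and $D_0$ measures the initialization and is typically of order $d$ up to logarithms (Corollary 4.11).

No assumption is made on the score error or on the trajectory. To our knowledge, these are the first total variation guarantees of polynomial complexity for a learned-score ParVI method with a fixed number of particles.

Section 2 recalls SIFG and related samplers. Section 3 derives the reflection and the adjusted algorithm. Section 4 states the guarantees, and Section 5 concludes. All proofs are in the appendices.

## 2 Background

**Notations.** The target is $\pi=e^{-V}$ on $\mathbb R^d$, and measures are identified with their densities. An ensemble is $x=(x^1,\dots,x^n)\in\mathbb R^N$, where $N=nd$. We write $\Pi=\pi^{\otimes n}=e^{-U}$, $s=\sigma^2$ and $\gamma=\mathcal N(0,sI_N)$. The Euclidean and Hilbert–Schmidt norms are $|\cdot|$ and $\|\cdot\|_{\rm HS}$, and $\mathrm{TV}(\rho,\rho')=\frac12\|\rho-\rho'\|_1$. The symbols $\lesssim$ and $\mathcal O$ hide only universal constants.

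### 2.1 Semi-Implicit Functional Gradient Flow

Starting from $z_0\sim\mu_0^{\otimes n}$, SIFG draws independent $\epsilon_k\sim\gamma$ and iterates

$$x_k=z_k+\epsilon_k,\tag{2.1}$$

$$f_k\in\operatorname*{arg\,min}_{f\in\mathcal S}\ \sum_{i=1}^n\Big|f(x_k^i)+\frac{x_k^i-z_k^i}{s}\Big|^2,\tag{2.2}$$

$$z_{k+1}^i=z_k^i+h\big(\nabla\log\pi(x_k^i)-f_k(x_k^i)\big).\tag{2.3}$$

This is Algorithm 1 of Zhang et al. (2024), with the sign convention of their population DSM objective and with the inner optimization run to completion. We put $\tau=h/(2\sigma^2)$. Values of order one are used in practice: their ten-dimensional mixture experiment has $\tau=1/2$, and their ICA experiment searches over $\tau\in\{1/6,5/9,5/3\}$.

### 2.2 Samplers with a Product Invariant Law

Some interacting diffusions are designed to preserve $\Pi$. Examples are stochastic SVGD (Gallego and Ríos Insua, 2018; Nüsken and Renger, 2023) and affine invariant Langevin dynamics (Garbuno-Inigo et al., 2020). They add a matched noise and an explicit divergence correction. SIFG contains neither term explicitly, but the DSM fit will supply both. That a midpoint evaluation can generate a divergence correction goes back to Fixman (1978).

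## 3 SIFG at the Critical Step Size

### 3.1 Admissible Score Models

**Definition 3.1.** Let $\theta_k$ be i.i.d. seeds, independent of all other randomness. A score model is *admissible* if the class used in (2.2) is a linear space $\mathcal S(x_k,\theta_k)$ of maps $\mathbb R^d\to\mathbb R^d$ that contains $\nabla\log\pi$ and does not depend on the ordering of the particles. We write $P(x,\theta)$ for the orthogonal projection of $\mathbb R^N$ onto
$$\{(f(x^1),\dots,f(x^n)):f\in\mathcal S(x,\theta)\}.$$
We assume that $P$ is measurable, and set $\bar P(x)=\mathbb E_\theta P(x,\theta)$.

There are two main examples.

*Least-squares output layer.* Take $f=c\,\nabla\log\pi+a_0+\sum_{j=1}^m a_j\psi_j$, and fit $c\in\mathbb R$ and $a_j\in\mathbb R^d$. The hidden features $\psi_j$ may be fixed, random, or learned from the perturbed point cloud $x_k$ by any procedure. The extra feature $\nabla\log\pi$ is already evaluated in (2.3).

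*Interpolation.* If any network is trained to zero loss in (2.2), by any method, the iterates are those of the admissible model consisting of all maps. Then $P=I$ almost everywhere.

### 3.2 The Update Is a Reflection

Define
$$p=p(x,z)=x-z-s\nabla U(x),\qquad J_*(x,z)=\Pi(x)\,\gamma(p).$$
Under $J_*$, the ensemble $x$ consists of $n$ independent samples from $\pi$.

**Theorem 3.2.** For an admissible model, (2.2)–(2.3) reduce to
$$z_{k+1}=z_k+2\tau P(x_k,\theta_k)\,p(x_k,z_k).\tag{3.1}$$
If $\tau=1$, the map $R_\theta:(x_k,z_k)\mapsto(x_k,z_{k+1})$ acts as $(x,p)\mapsto(x,(I-2P)p)$. It is an involution that preserves Lebesgue measure and $J_*$.

The proof is in Appendix A. When $P=I$ and $\tau=1$, the iteration becomes $x_{k+1}=x_k-h\nabla U(x_k)+\epsilon_k+\epsilon_{k+1}$, which is the integrator of Leimkuhler and Matthews (2013). For other $P$ the particles interact, through a matrix that may be degenerate and discontinuous. Reflections of a Gaussian auxiliary variable also appear in the bouncy particle sampler (Bouchard-Côté et al., 2018). Here the reflection is produced by training.

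### 3.3 An Adjusted Procedure

Expanding the square in $\gamma(p)$ gives
$$J_*(x,z)=\gamma(x-z)e^{-G(x,z)},\qquad G(x,z)=\sum_iG_1(x^i,z^i),\tag{3.2}$$
$$G_1(x,z)=V(x)+\langle\nabla V(x),z-x\rangle+\tfrac s2|\nabla V(x)|^2.$$
Thus the only step that fails to preserve $J_*$ is the perturbation (2.1). That step involves no interaction and can be corrected particle by particle.

**Algorithm 1 (adjusted SIFG).** Given $(x_k,z_k)$:

1. Compute $z_{k+1}$ from (2.2)–(2.3) with $h=2\sigma^2$.
2. Independently for each $i$, draw $y^i\sim\mathcal N(z_{k+1}^i,\sigma^2I_d)$. Set $x_{k+1}^i=y^i$ with probability $1\wedge\exp\{G_1(x_k^i,z^i_{k+1})-G_1(y^i,z^i_{k+1})\}$, and set $x_{k+1}^i=x_k^i$ otherwise.

For one particle, $J_*$ and this acceptance ratio are those of the auxiliary sampler of Titsias and Papaspiliopoulos (2018) with a flat prior. Sprungk et al. (2023) show that simultaneous particle-wise Metropolization of an interacting sampler is biased in general. It is valid here because the interacting step is already exact.

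## 4 Theoretical Analysis

Let $J_k$ be the law of $(x_k,z_k)$. Let $\rho_K$ be the law of $x_k$ at an independent uniform time $k\in\{0,\dots,K-1\}$. Unless stated otherwise, we run the unadjusted iteration with an admissible model and
$$h=2\sigma^2=\frac1{4L\sqrt K}.\tag{4.1}$$

### 4.1 Convergence Guarantees

**Assumption 4.1.** $\nabla V$ is $L$-Lipschitz.

**Assumption 4.2.** $\mu_0$ has a finite second moment, and
$$D_0:=d+\mathrm{KL}(\mu_0\|\pi)+L^{-1}\mathbb E_{\mu_0}|\nabla V|^2<\infty.$$
We write $D=nD_0$.

**Assumption 4.3.** There is a fixed neuron $\psi(y)=\varsigma(\langle\omega,y\rangle+b_0)$, with $\omega\neq0$ and $\varsigma\in\{\mathrm{ReLU},\tanh\}$, such that every $\mathcal S(x,\theta)$ contains $a_0+a_1\psi$ for all $a_0,a_1\in\mathbb R^d$.

The analysis starts from a descent inequality for the joint law of all particles. Joint entropies were used for SVGD by Banerjee et al. (2024). Put
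$$\mathcal H_k=\mathrm{KL}(J_k\|J_*),\qquad\Sigma_k=\mathbb E_\theta\,\mathrm{KL}(J_k\circ R_\theta\,\|\,J_{k+1}).$$

**Proposition 4.4.** Under Assumptions 4.1 and 4.2,
$$\mathcal H_{k+1}\le\mathcal H_k-\tfrac12\Sigma_k+L^2h^2(N+2\mathcal H_k).$$
Consequently $\max_{k\le K}\mathcal H_k\le2D$ and $\sum_{k<K}\Sigma_k\le3D$.

The proof is in Appendix B.1. The error term does not depend on the network. This leads to our first main result.

**Theorem 4.5.** Under Assumptions 4.1–4.3, for every fixed $n\ge1$,
$$\mathrm{TV}(\rho_K,\pi^{\otimes n})\to0\qquad\text{as }K\to\infty.$$

The proof is in Appendix B.3. One neuron cannot approximate a general score. What the proof uses is that the flows of the fields in the model can steer the particles separately, an idea familiar from ensemble control (Agrachev and Sarychev, 2022).

The relation $h=2\sigma^2$ is necessary, whichever of these models is used.

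**Theorem 4.6.** Let $\pi=\mathcal N(0,I_d)$, and let $\mu_0$ have a finite fourth moment. Fix $n$ and $\tau>0$, take any admissible model containing the constant maps, and use $h=2\tau\sigma^2$. As $\sigma\to0$ and $K\sigma^2\to\infty$,
$$\mathbb E_{\rho_K}|x|^2=N+(\tau-1)\,\nu+o(1),\qquad \nu:=\frac1K\sum_{k<K}\frac{\mathbb E|P(x_k,\theta_k)\epsilon_k|^2}{\sigma^2}\in[d,N].$$
If $\tau\ne1$, then $\liminf\mathrm{TV}(\rho_K,\Pi)>0$.

The proof is in Appendix B.4. The quantity $\nu$ measures how much noise the network fits. For an interpolating network $\nu=N$, so the second moment is wrong by exactly the factor $\tau$.

For the adjusted algorithm, neither time averaging nor a small-noise limit is needed.

**Theorem 4.7.** Suppose that Assumptions 4.1 and 4.3 hold, and fix any $\sigma^2<1/L$ and $n\ge1$. From every absolutely continuous initial law, Algorithm 1 satisfies $\mathrm{TV}(J_k,J_*)\to0$. In particular, the law of $x_k$ converges to $\pi^{\otimes n}$. At stationarity, each particle's proposal is rejected with probability at most $L\sigma^2\sqrt d$, whatever $n$ and the model are.

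The proof is in Appendix B.5.

### 4.2 Complexity Guarantees

To obtain rates, we need isoperimetry of the target and a lower bound on the average projection.

**Assumption 4.8.** For some $\mathfrak c>0$ and all locally Lipschitz $f\in L^1(\pi)$, we have $\mathfrak c\int|f-\mathrm{med}_\pi f|\,d\pi\le\int|\nabla f|\,d\pi$. We write $\kappa=1+L/\mathfrak c^2$.

**Assumption 4.9.** For some $\lambda\in(0,1]$, $\bar P(x)\succeq\lambda I$ for almost every $x$.

**Theorem 4.10.** Under Assumptions 4.1, 4.2, 4.8 and 4.9, for all $n,K\ge1$,
$$\mathrm{TV}(\rho_K,\pi^{\otimes n})^2\lesssim\frac{\kappa\,nD_0}{\lambda\sqrt K}.$$

The proof is in Appendix B.6. Interpolating networks have $\lambda=1$. Assumption 4.9 can also be enforced at any width by adding random Fourier features (Rahimi and Recht, 2007).

**Corollary 4.11.** Let $n\ge2$ and $\ell=\min_{i\ne i'}|x^i-x^{i'}|/\sqrt{2\log(2n)}$. Suppose that the features include $\sqrt2\cos(\langle\xi_j,\cdot\rangle/\ell+b_j)$ for $j\le m$, where $\xi_j\sim\mathcal N(0,I_d)$ and $b_j\sim\mathrm{Unif}[0,2\pi]$ are redrawn independently at each iteration. Then Assumption 4.9 holds with $\lambda=m/(3m+4n)$. Under Assumptions 4.1, 4.2 and 4.8, $\mathrm{TV}(\rho_K,\pi^{\otimes n})\le\varepsilon$ is reached with
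$$K=\mathcal O\big(\kappa^2n^2D_0^2\,(1+n/m)^2\,\varepsilon^{-4}\big).$$

For example, if $V$ is $\alpha$-strongly convex and $\mu_0=\mathcal N(\arg\min V,I/L)$, then $\kappa\lesssim L/\alpha$ and $D_0\lesssim d\log(eL/\alpha)$.

Balasubramanian et al. (2022, Corollary 5) bound the squared total variation error of averaged Langevin Monte Carlo. On $\Pi$, with initial KL of order $nd$, their bound is of order $C_{\rm PI}Lnd/\sqrt K$, where $C_{\rm PI}$ is the Poincaré constant. For $m\ge n$, Theorem 4.10 has the same form, with $\mathfrak c^{-2}$ in place of $C_{\rm PI}$. We follow their strategy of averaging an entropy dissipation. The new difficulty is to extract a gradient bound from $\Sigma_k$ when $P$ is only measurable, which is done in Lemma B.2.

The factor $n$ arises because we control all particles jointly. The bias of one particle on the fields of the model obeys a bound free of $n$.

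**Proposition 4.12.** Suppose that Assumptions 4.1 and 4.2 hold. Let $\phi\in C^1$ belong to every $\mathcal S(x,\theta)$, with $|\phi|\le1$ and Lipschitz constant $\Lambda$. Then $S_k=\mathbb E[(\nabla\cdot\phi+\langle\nabla\log\pi,\phi\rangle)(x_k^1)]$ satisfies
$$\frac1K\sum_{k<K}|S_k+S_{k+1}|\le14\sqrt{LD_0}\,K^{-1/4}+8\Lambda D_0K^{-1/2}.$$

Corollary 4.11 and Proposition 4.12 are proved in Appendix B.7.

## 5 Conclusion

At $h=2\sigma^2$, least-squares denoising turns the SIFG update into a reflection that preserves an extension of $\pi^{\otimes n}$. The resulting sampler is consistent with a fixed ensemble and an inaccurate score. It has polynomial complexity under isoperimetry, and it becomes exact after a parallel correction.

The results have limits. They do not cover non-interpolating networks whose hidden layers are trained on the current noise or carried over from earlier iterations. The one-neuron theorems give no rate. Our rate matches a Langevin bound and does not show that interaction accelerates sampling. Since the invariance holds for all admissible features, one can now try to learn features for speed alone.

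## Appendix A. Derivation of the Reflection

The fitted values in (2.2) form the vector $-P(x-z)/s$. Admissibility gives $P\nabla U(x)=\nabla U(x)$. The increment in (2.3) is therefore
$$h\big(-\nabla U(x)+P(x-z)/s\big)=(h/s)Pp,$$
which is (3.1). For $\tau=1$, the new value of $p$ is $p-2Pp$. For each fixed $x$ this is an orthogonal involution of $p$, and $z\mapsto p$ is an isometry. Fubini's theorem gives both invariance claims. ∎

## Appendix B. Proofs

We use three published results.

**(F1)** For $\gamma_z=\mathcal N(z,sI)$, we have $W_2^2(q,\gamma_z)\le2s\,\mathrm{KL}(q\|\gamma_z)$ (Talagrand, 1996) and $\mathrm{KL}(q\|\gamma_z)\le\frac s2\mathbb E_q|\nabla\log(q/\gamma_z)|^2$ (Gross, 1975).

**(F2)** Under Assumption 4.8, $\Pi$ satisfies the same inequality with constant $\mathfrak c/(2\sqrt6)$ (Bobkov and Houdré, 1997). Applied to $\rho/\Pi$, this gives $\mathrm{TV}(\rho,\Pi)\le2\sqrt6\,\mathfrak c^{-1}\|\nabla\rho+\rho\nabla U\|_1$ for $C^1$ densities $\rho$.

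**(F3)** For Hilbert–Schmidt operators, $\|(A^*A)^{1/2}-(B^*B)^{1/2}\|_{\rm HS}\le\sqrt2\|A-B\|_{\rm HS}$ (Araki and Yamagami, 1981).

### B.1 Proof of Proposition 4.4

By (4.1), $Ls\le1/8$. By (3.1), all iterates have finite second moments. The function $G$ has at most quadratic growth, so it is integrable below.

**Step 1: the initial value.** Smoothness gives $G\le U(z)+\frac L2|x-z|^2+\frac s2|\nabla U(x)|^2$. By (3.2),
$$\mathcal H_0\le n\,\mathrm{KL}(\mu_0\|\pi)+\tfrac12LsN+s\,\mathbb E|\nabla U(z_0)|^2+L^2s^2N.$$
Hence $\mathcal H_0+N/16\le D$.

**Step 2: an entropy identity.** Suppose $\mathcal H_k<\infty$. Given $\theta_k=\theta$, the pair $(x_k,z_{k+1})$ has law $J_k\circ R_\theta$. By Theorem 3.2, its KL divergence from $J_*$ is $\mathcal H_k$.

Let $\mu$ be the law of $z_{k+1}$. By data processing and convexity, $\mu$ has finite KL divergence from the $z$-marginal of $J_*$, whose density is bounded. Together with the finite second moment, this gives $\log\mu\in L^1(\mu)$.

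Since $J_{k+1}=\mu(z)\gamma(x-z)$, we have $\log(J_{k+1}/J_*)=\log\mu(z)+G$. Therefore
$$\Sigma_k=\mathcal H_k-\mathbb E_\mu\log\mu-\mathbb EG(x_k,z_{k+1}),\qquad\mathcal H_{k+1}=\mathbb E_\mu\log\mu+\mathbb E_{J_{k+1}}G.$$
Both are finite, and
$$\mathcal H_{k+1}=\mathcal H_k-\Sigma_k+\mathbb E_{J_{k+1}}G-\mathbb EG(x_k,z_{k+1}).\tag{B.1}$$

**Step 3: a coupling.** Apply (F1) conditionally on $(\theta_k,z_{k+1})$ and use the chain rule for KL. This gives a random vector $y$ with
$$(y,z_{k+1})\sim J_{k+1},\qquad\mathbb E|y-x_k|^2\le2s\Sigma_k.\tag{B.2}$$
The reflection preserves $|p|$, and $p\sim\gamma$ under $J_*$. So (F1) also gives
$$\mathbb E|p(x_k,z_{k+1})|^2=\mathbb E_{J_k}|p|^2\le2sN+4s\mathcal H_k.\tag{B.3}$$

Along a segment $x_t$, direct differentiation gives, for almost every $t$,
$$\frac d{dt}G(x_t,z)=-\Big\langle p(x_t,z),\frac d{dt}\nabla U(x_t)\Big\rangle.\tag{B.4}$$
Since $p$ is $(1+Ls)$-Lipschitz in $x$,
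$$|G(y,z)-G(x,z)|\le L|p(x,z)||y-x|+\tfrac12L(1+Ls)|y-x|^2.$$
The last difference in (B.1) is thus at most
$$L\sqrt{2s\Sigma_k(2sN+4s\mathcal H_k)}+Ls(1+Ls)\Sigma_k\le\tfrac12\Sigma_k+4L^2s^2(N+2\mathcal H_k).$$
This proves the descent inequality.

**Step 4: summation.** Let $H=\max_{k\le K}\mathcal H_k$. Since $L^2h^2K=1/16$, every $j\le K$ satisfies $\mathcal H_j+\frac12\sum_{k<j}\Sigma_k\le D+H/8$. Hence $H\le8D/7$ and $\sum_{k<K}\Sigma_k\le16D/7$. ∎

### B.2 Main Lemmas

Let $q$ be a density on $\mathbb R^N$ with finite second moment and mean $\bar p$. Let $P$ be a random orthogonal projection. Put $R=I-2P$, $f=\sqrt q$, $f_R=f\circ R$, and
$$a_R^2=\int(f-f_R)^2dp,\quad b_R^2=\int|p|^2(f-f_R)^2dp,\quad a^2=\mathbb Ea_R^2,\quad b^2=\mathbb Eb_R^2.$$
Since
$$2P\bar p=\bar p-R\bar p=\int p\,(f-f_R)(f+f_R)\,dp,\tag{B.5}$$
Cauchy–Schwarz gives
$$|P\bar p|\le a_R(\mathbb E_q|p|^2)^{1/2},\qquad|P\bar p|\le b_R.\tag{B.6}$$

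We apply this to $\bar J=\frac1K\sum_{k<K}J_k$, whose $x$-marginal is $\rho=\rho_K$. Take $q$ to be the conditional law of $p$ given $x$, and take $P=P(x,\theta)$. This defines functions $a(x)$, $b(x)$ and $\bar p(x)$. Under $\bar J$, the vector $\epsilon=x-z$ has law $\gamma$ and is independent of $z$. Hence $\rho$ is smooth and positive, $\mathbb E[\epsilon\mid x]=-s\nabla\log\rho$, and
$$g:=\nabla\rho+\rho\nabla U=-\rho\,\bar p/s.\tag{B.7}$$

**Lemma B.1.** Under Assumptions 4.1 and 4.2,
$$\mathrm{KL}(\rho\|\Pi)\le2D,\quad\mathbb E_\rho|\nabla U|^2\le10LD,\quad\mathbb E_\rho a^2\le\frac{10D}K,\quad\int\sqrt{g^\top\bar Pg}\,dx\le\frac{10D}{\sqrt{sK}}.$$

*Proof.* The first bound follows from Proposition 4.4, convexity and data processing.

For the second, $U(x-v)\le U(x)-\langle v,\nabla U(x)\rangle+L|v|^2/2$ gives $\mathbb E_\Pi e^{\langle v,\nabla U\rangle}\le e^{L|v|^2/2}$. Averaging over $v\sim\mathcal N(0,I/(2L))$ yields $\mathbb E_\Pi e^{|\nabla U|^2/(4L)}\le2^{N/2}$. The variational formula for KL then gives $\mathbb E_\rho|\nabla U|^2\le4L(2D+N/2)$.

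For the third, let $\bar J^+=\frac1K\sum_{k=1}^KJ_k$. Joint convexity gives $\mathbb E_\theta\mathrm{KL}(\bar J\circ R_\theta\|\bar J^+)\le3D/K$, and $\|\bar J^+-\bar J\|_1\le2/K$. The squared Hellinger distance $\int(\sqrt J-\sqrt{J'})^2$ is bounded both by KL and by the $L^1$ distance. Therefore
$$\mathbb E_\rho a^2=\mathbb E_\theta\int\Big(\sqrt{\bar J\circ R_\theta}-\sqrt{\bar J}\Big)^2\le\frac{6D+4}K\le\frac{10D}K.$$

Finally, (B.3) gives $\mathbb E_{\bar J}|p|^2\le10sD$. The last bound follows from the first inequality of (B.6), from (B.7) and from Cauchy–Schwarz. ∎

The last bound loses a dimension factor through $\mathbb E|p|^2$. The next lemma needs the variance in only one direction.

**Lemma B.2.** If $\mathbb EP\succeq\lambda I$, then for every $w\in\mathbb R^N$,
$$|\langle w,\bar p\rangle|\le\frac{3a}{\sqrt\lambda}\Big(\sqrt{\mathrm{Var}_q\langle w,p\rangle}+\frac{3b|w|}{\sqrt\lambda}\Big).$$

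*Proof.* By (B.6), $|\bar p|\le b/\sqrt\lambda$. We may thus assume $b>0$. Put $\beta=2b/\sqrt\lambda$, and define $A,A_R:\mathbb R^N\to L^2\oplus\mathbb R^N$ by
$$Av=(\langle v,p\rangle f,\ \beta v),\qquad A_Rv=(\langle v,p\rangle f_R,\ \beta v).$$
Let $\Gamma=(A^*A)^{1/2}=(\mathbb E_q[pp^\top]+\beta^2I)^{1/2}$ and $\Gamma_R=(A_R^*A_R)^{1/2}=R\Gamma R$. Both dominate $\beta I$. Since $\|A-A_R\|_{\rm HS}=b_R$, (F3) gives $\|\Gamma-\Gamma_R\|_{\rm HS}\le\sqrt2b_R$.

Set $u=\Gamma^{-1}\bar p$. Then $Ru=\Gamma_R^{-1}R\bar p$, so
$$2Pu=\Gamma_R^{-1}(\Gamma_R-\Gamma)u+\Gamma_R^{-1}(\bar p-R\bar p).$$
Writing $f+f_R=2f_R+(f-f_R)$ in (B.5), we find for every $v$ that
$$|\langle v,\bar p-R\bar p\rangle|\le a_R\big(2|\Gamma_Rv|+b_R|v|\big)\le a_R(2+b_R/\beta)|\Gamma_Rv|.$$
Hence $2|Pu|\le\sqrt2(b_R/\beta)|u|+a_R(2+b_R/\beta)$. When $b_R\le\beta$, this implies
$$|Pu|\le(b_R/\beta)|u|+\tfrac32a_R.$$
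The same inequality is trivial when $b_R>\beta$. Taking root mean squares gives $\sqrt\lambda|u|\le\frac12\sqrt\lambda|u|+\frac32a$, so $|u|\le3a/\sqrt\lambda$. To finish, use $|\langle w,\bar p\rangle|\le|u||\Gamma w|$ and
$$|\Gamma w|\le\sqrt{\mathrm{Var}_q\langle w,p\rangle}+(|\bar p|+\beta)|w|.\qquad∎$$

### B.3 Proof of Theorem 4.5

Let $r_K=\rho_K/\Pi$, so that $g=\Pi\nabla r_K$. These functions are $C^1$, symmetric in the particles and bounded in $L^1_{\rm loc}$. By the KL bound of Lemma B.1, they are uniformly integrable under $\Pi$. We let maps and vector fields on $\mathbb R^d$ act on $\mathbb R^N$ particle by particle.

**Step 1: asymptotic symmetries.** Let $\mathcal G$ be the set of bi-Lipschitz bijections $\Phi$ of $\mathbb R^d$ such that $r_K\circ\Phi-r_K\to0$ in $L^1_{\rm loc}(\mathbb R^N)$. By change of variables, $\mathcal G$ is a group.

For $v=a_0+a_1\psi$, the vector $v(x)$ lies in the range of every $P(x,\theta)$. Hence $|\langle v,g\rangle|\le|v|\sqrt{g^\top\bar Pg}$. Since $sK\to\infty$, Lemma B.1 gives $\langle v,\nabla r_K\rangle\to0$ in $L^1_{\rm loc}$. Integrating along the flow of the Lipschitz field $v$ shows that this flow lies in $\mathcal G$.

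In particular, $\mathcal G$ contains the translations. Conjugating by translations, we see that it contains the flows of
$$y\mapsto\varsigma(\langle\omega,y\rangle+c)\,e_l,\qquad c\in\mathbb R,\ l\le d.$$

**Step 2: local constancy.** Fix $x_*$ such that the numbers $t_i=\langle\omega,x_*^i\rangle$ are distinct. The functions $c\mapsto\varsigma(t_i+c)$ are linearly independent. Indeed, they have distinct kinks for ReLU and distinct complex poles for tanh. Choose $c_1,\dots,c_n$ so that $[\varsigma(t_i+c_j)]$ is invertible and no $t_i+c_j$ is zero.

Compose the corresponding $N$ flows, with times $t\in\mathbb R^N$, to obtain $\Phi_t\in\mathcal G$. The map $(t,x)\mapsto(\Phi_t(x),x)$ is $C^1$ near $(0,x_*)$ and has invertible differential there. So there are bounded neighborhoods $O\subset O'$ of $x_*$, a small ball $B$ and a constant $C$, all independent of $K$, with
$$\iint_{O\times O}|r_K(y)-r_K(x)|\,dx\,dy\le C\int_B\|r_K\circ\Phi_t-r_K\|_{L^1(O')}\,dt.$$
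The right side tends to zero by dominated convergence. Thus $r_K$ minus its average on $O$ tends to zero in $L^1(O)$.

**Step 3: conclusion.** The points $x_*$ of Step 2 form a set of full measure. It is a union of $n!$ open convex chambers, which relabeling permutes transitively. Chaining neighborhoods inside one chamber and using symmetry, we obtain bounded constants $c_K$ such that $r_K-c_K\to0$ in $L^1$ of every compact subset of this union. Uniform integrability extends the convergence to $L^1(\Pi)$. Since $\int r_K\,d\Pi=1$, we have $c_K\to1$. ∎

### B.4 Proof of Theorem 4.6

Here $\nabla U(x)=x$, so $Px=x$ and $z=(1-s)x-p$. With $Y_k=|z_k|^2$, (3.1) gives
$$Y_{k+1}-Y_k=4\tau(1-s)\langle x_k,p_k\rangle+4\tau(\tau-1)|Pp_k|^2.\tag{B.8}$$
Moreover $p_k=(1-s)\epsilon_k-sz_k$, and
$$\langle x_k,p_k\rangle=(1-2s)\langle z_k,\epsilon_k\rangle+(1-s)|\epsilon_k|^2-sY_k.$$
Let $C$ denote constants depending only on $\tau$ and $N$. For small $s$, these formulas give
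$$\mathbb E[Y_{k+1}-Y_k\mid z_k]\le s(C-2\tau Y_k),\qquad\mathbb E[(Y_{k+1}-Y_k)^2\mid z_k]\le Cs(1+Y_k+sY_k^2).$$
Hence $\mathbb EY_{k+1}^2\le(1-\tau s)\mathbb EY_k^2+Cs$. The fourth moments of $z_k$ and $x_k$ are therefore bounded uniformly in $k$ and in small $s$.

We have $\mathbb E\langle x_k,p_k\rangle=s(N-\mathbb E|x_k|^2)$. Also $\mathbb E|Pp_k|^2=\mathbb E|P\epsilon_k|^2+o(s)$, uniformly in $k$. Take expectations in (B.8), sum over $k<K$ and divide by $4\tau sK$. The left side tends to zero, which gives the stated formula.

The range of $P$ contains the fixed $d$-dimensional space of common translations, so $d\le\nu\le N$. Convergence to $\Pi$ in total variation along a subsequence would, by the fourth moment bound, force $\mathbb E_{\rho_K}|x|^2\to N$ along it. This is impossible if $\tau\ne1$. ∎

### B.5 Proof of Theorem 4.7

**Step 1: reduction to eigenfunctions.** On $L^2(J_*)$, let $\mathsf Rf=\mathbb E_\theta[f\circ R_\theta]$, and let $\mathsf M$ be the operator of step 2 of Algorithm 1. By Theorem 3.2, $\mathsf R$ is a self-adjoint Markov operator.

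By (3.2), given $z$, $\mathsf M$ is a tensor product of independence Metropolis kernels. The $i$th has proposal $q=\mathcal N(z^i,sI_d)$ and target $wq$, with $w\propto e^{-G_1(\cdot,z^i)}$. It is reversible. It is also positive semidefinite: its rejection part is nonnegative, and its acceptance part has the quadratic form
$$\iint\min\{w(x),w(y)\}f(x)f(y)\,dq\,dq=\int_0^\infty\Big(\int_{w>t}f\,dq\Big)^2dt.$$

Thus $\mathsf S=\mathsf M^{1/2}\mathsf R\mathsf M^{1/2}$ is a self-adjoint contraction. Densities relative to $J_*$ evolve by $(\mathsf{MR})^k=\mathsf M^{1/2}\mathsf S^{k-1}\mathsf M^{1/2}\mathsf R$. We show that $-1$ is not an eigenvalue of $\mathsf S$ and that its fixed functions are constant. The spectral theorem then gives convergence for $L^2$ densities, and $L^1$ contraction extends it to all densities.

Suppose $\mathsf Sf=\pm f$. Then $\|f\|^2\le\langle f,\mathsf Mf\rangle$, so $\mathsf Mf=f$. Given $z$, the kernel $\mathsf M$ has a component with everywhere positive density. Hence $f$ depends only on $z$. Also $\langle f,\mathsf Rf\rangle=\pm\|f\|^2$, so $f\circ R_\theta=\pm f$ for almost every $\theta$. Fix such a $\theta$. Replacing $f$ by $\arctan f$, we may assume that $f$ is bounded.

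**Step 2: smoothing.** Let $T(y)=y-s\nabla V(y)$, a bi-Lipschitz bijection because $sL<1$. Under $J_*$ we have $z=T(x)-p$, with $p\sim\gamma$ independent of $x$. The function $F=\gamma*f$ is real analytic and determines $f$.

For the minus sign, averaging over $p$ gives $F\circ T=0$, so $f=0$.

For the plus sign, the vector $s\nabla F(T(x))=-\mathbb E_\gamma[p\,f(T(x)-p)]$ is fixed by $I-2P(x,\theta)$. It is thus orthogonal to the range of $P$. Put $\tilde\psi=\psi\circ T^{-1}$. By Assumption 4.3 and continuity, for all $y\in\mathbb R^N$,
$$\sum_i\nabla_iF(y)=0,\qquad\sum_i\tilde\psi(y^i)\nabla_iF(y)=0.$$
The first identity makes $F$ invariant under common translations. The second then gives
$$\sum_i\tilde\psi(y^i+v)\nabla_iF(y)=0\qquad\text{for all }v\in\mathbb R^d.\tag{B.9}$$

**Step 3: translates.** The translates of $\tilde\psi$ span an infinite-dimensional space. Suppose otherwise, and let $E$ be their span together with the constants. Set $v_j=T(-j\omega)$, so that $|T^{-1}(y+v_j)+j\omega|\le|y|/(1-sL)$.

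For ReLU, $\tilde\psi(\cdot+v_j)$ eventually vanishes on any given finite set. Some finite set determines the elements of $E$, so $\tilde\psi=0$, a contradiction. For tanh, $\tilde\psi(\cdot+v_j)+1\to0$ pointwise. The convergence is then uniform, because $E$ is a finite-dimensional space of bounded functions. This contradicts the translation invariance of the supremum norm.

Hence there are $y\in\mathbb R^N$ and $v'_1,\dots,v'_n$ such that $[\tilde\psi(y^i+v'_j)]$ is invertible. This remains true near $y$, so (B.9) gives $\nabla F=0$ on an open set. By analyticity $F$ is constant, and so is $f$.

**Step 4: rejections.** Given $z^i$, the stationary rejection probability is
$$\tfrac12\iint|w(x)-w(y)|\,dq\,dq\le\int|w-1|\,dq\le\sqrt{2\,\mathrm{KL}(wq\|q)}.$$
By (B.4), $|\nabla\log w|\le L|p^i|$. Apply (F1), average over $z^i$ and use $\mathbb E_{J_*}|p^i|^2=sd$. The result is at most $Ls\sqrt d$. ∎

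### B.6 Proof of Theorem 4.10

Let $\eta=D/(\lambda\sqrt K)$. We may assume $\eta\le1$. Then $D/K\le\lambda^2/D$ and $sLD=\lambda\eta/8$. Expectations are under $\bar J$.

**Step 1: $\mathbb Eb^2\lesssim\lambda s$.** Take $t=s(2N+4\log(1/\lambda))$. Use $(f-f_R)^2\le f^2+f_R^2$, the invariance of $|p|$ under $R$, and $|p|^2\le2|\epsilon|^2+2s^2|\nabla U|^2$. They give
$$\mathbb Eb^2\le2t\,\mathbb Ea^2+2\,\mathbb E(|p|^2-2t)_+\le2t\,\mathbb Ea^2+4\,\mathbb E(|\epsilon|^2-t)_++4s^2\,\mathbb E|\nabla U|^2.$$
By Lemma B.1, the first and third terms on the right are $\mathcal O(\lambda s)$. For the second, $y_+\le4s\,e^{y/(4s)}$ gives $\mathbb E(|\epsilon|^2-t)_+\le4s\,2^{N/2}e^{-t/(4s)}\le4\lambda s$.

**Step 2: a smoothed gradient bound.** Let $w=\gamma*w_0$, where $w_0$ is a measurable vector field with $|w_0|\le1$. Then $|w|\le1$. Also $\nabla w(x)=\sigma^{-1}\mathbb E[w_0(x+\sigma\xi)\xi^\top]$ for a standard Gaussian $\xi$, so Bessel's inequality gives $\|\nabla w\|_{\rm HS}^2\le1/s$. Gaussian integration by parts, conditionally on $z$, yields
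$$\mathbb E\big(\langle w(x),\epsilon\rangle-s\nabla\cdot w(x)\big)^2=s\,\mathbb E|w|^2+s^2\,\mathbb E\operatorname{tr}[(\nabla w)^2]\le2s.$$
The expression inside the square differs from $\langle w(x),p\rangle$ by a function of $x$. Hence $\mathbb E\,\mathrm{Var}(\langle w(x),p\rangle\mid x)\le2s$.

Apply Lemma B.2 at each $x$. By (B.7) and Cauchy–Schwarz,
$$s\Big|\int\langle w,g\rangle\,dx\Big|\le3\sqrt{\frac{\mathbb Ea^2}\lambda}\Big(\sqrt{2s}+3\sqrt{\frac{\mathbb Eb^2}\lambda}\Big)\lesssim\sqrt{\frac{sD}{\lambda K}}.$$
Taking the supremum over $w_0$ gives $\|\gamma*g\|_1\lesssim\sqrt{D/(\lambda sK)}\lesssim\sqrt{L\eta}$.

**Step 3: isoperimetry.** For $\tilde\rho=\gamma*\rho$,
$$(\nabla\tilde\rho+\tilde\rho\nabla U-\gamma*g)(y)=\int\gamma(y-x)\rho(x)\big(\nabla U(y)-\nabla U(x)\big)dx.$$
The $L^1$ norm of this function is at most $L\sqrt{sN}\le\sqrt{L\eta}$. By (F2), $\mathrm{TV}(\tilde\rho,\Pi)\lesssim\sqrt{L\eta}/\mathfrak c$.

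**Step 4: removing the smoothing.** We have
$$\|\tilde\rho-\rho\|_1\le\sigma\,\mathbb E_\xi\int|\langle\xi,\nabla\rho\rangle|\,dx\le\sigma\big(\|g\|_1+\mathbb E|\nabla U|\big).$$
By Lemma B.1 and Assumption 4.9, this is at most $10D/\sqrt{\lambda K}+\sqrt{10sLD}\lesssim\sqrt\eta$. Together with Step 3, this gives $\mathrm{TV}(\rho,\Pi)^2\lesssim\kappa\eta$. ∎

### B.7 Proof of Corollary 4.11 and Proposition 4.12

*Corollary 4.11.* Fix distinct particles, and let $u_j\in\mathbb R^n$ be the vector of values of the $j$th feature. Then $|u_j|^2\le2n$. The matrix $W=\mathbb E[u_ju_j^\top]$ has entries $e^{-|x^i-x^{i'}|^2/(2\ell^2)}$. Its off-diagonal entries are at most $1/(2n)$, so $\frac12I\preceq W\preceq\frac32I$.

Let $P_0$ project onto the span of the $u_j$. For $v\in\mathbb R^n$ and $y=t\sum_j\langle u_j,v\rangle u_j$, we have $v^\top P_0v\ge2\langle v,y\rangle-|y|^2$. Hence
$$\mathbb E\,v^\top P_0v\ge2tm\,v^\top Wv-t^2\big(m^2v^\top W^2v+2nm\,v^\top Wv\big)\ge m\big(2t-t^2(\tfrac32m+2n)\big)v^\top Wv.$$
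The choice $t=(\frac32m+2n)^{-1}$ gives $\mathbb EP_0\succeq\frac m{3m+4n}I$. Since $P\succeq P_0\otimes I_d$, Theorem 4.10 applies. ∎

*Proposition 4.12.* Let $F(x,z)=\sum_i\langle\phi(x^i),p^i\rangle$. Gaussian integration by parts and exchangeability give $\mathbb E_{J_k}F=snS_k$. Since $\phi$ belongs to the model, $F\circ R_\theta=-F$. Thus $\mathbb EF(x_k,z_{k+1})=-snS_k$. Also
$$|F(y,z)-F(x,z)|\le\big(\Lambda|p(x,z)|+2\sqrt n\big)|y-x|.$$
By (B.2) and (B.3),
$$sn|S_k+S_{k+1}|\le\big(\Lambda\sqrt{10sD}+2\sqrt n\big)\sqrt{2s\Sigma_k}.$$
Average over $k$, use $\frac1K\sum_{k<K}\sqrt{\Sigma_k}\le\sqrt{3D/K}$, and substitute $D=nD_0$ and $s=1/(8L\sqrt K)$. ∎
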